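# Lower-Left Partial AUC at Any Depth: Matching Every Additive Scorer under Arbitrary Feedback in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-K recommendation is decided at false positive rates of order β = K/n⁻, where n⁻ is the number of negative items. Lower-Left Partial AUC (LLPAUC) was proposed to reach this region cheaply and in spite of noisy feedback. Known noise-tolerant learning guarantees, however, control the false positive rate only additively, so their cost grows at least like 1/β.

We show that the cost need not depend on β at all. Suppose that items are codes of length d, that negatives follow a known mixture of product distributions, and that positives follow an arbitrary distribution. In quasi-polynomial time we compute one scorer whose ROC curve is at most ε below that of every additive scorer, at every false positive rate, including exponentially small ones. This scorer competes in every LLPAUC window and in Recall@K for every K. The result also gives agnostic learning of arbitrarily biased halfspaces with error relative to the class prior, and noise-tolerant learning of halfspaces from satisfying assignments. In contrast, approximating the best LLPAUC value within the additive class is NP-hard.

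## 1 Introduction

A recommender shows each user a few items from a very large catalog, and it learns from clicks that may be accidental or manipulated. Its quality therefore depends on the extreme left of the ROC curve, under a distribution of positives about which little can be assumed.

Shi et al. [1] proposed LLPAUC for this setting. They bounded Top-K metrics in terms of it, derived a point-wise surrogate loss, and observed robustness to noise in experiments. This leaves a basic question open. *Can an efficient algorithm reach the best achievable lower-left area, when the feedback is arbitrary and the window is very narrow?*

The difficulty comes from combining the two requirements. For a wide window, polynomial regression tolerates label noise. For clean feedback, convex programming handles narrow windows. With both, an unknown part of the positives must be given up, while uniformly sampled negatives almost never enter the region that matters.

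We answer the question, up to quasi-polynomial time, for catalogs that are mixtures of product distributions. The competing scorers are all additive functions of the item code. For a fixed user, these include every inner-product scorer on binary or product-quantized embeddings. No margin, norm bound or noise model is assumed.

Our contributions are as follows:

- We match the ROC curves of all additive scorers simultaneously, with no loss in false positive rate and at a cost independent of the window.
- We develop two tools for this. One is a short list of product distributions that competes with every product distribution at almost every positive. The other is a polynomial upper approximation of a halfspace, with error small relative to the halfspace's own measure.
- We derive consequences for learning rare halfspaces, and prove that the additive optimum itself is hard to approximate.

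## 2 Related Work

### 2.1 Partial AUC and Top-K Optimization

Partial AUC has been optimized through structural SVMs [2], hard negative sampling [3] and the minimax loss of [1]. Recent losses target Top-K metrics through quantiles [4]. These methods optimize surrogates, and do not guarantee the best metric value in a scorer class under arbitrary feedback.

### 2.2 Robust Learning of Rare Classes

Polynomial regression agnostically learns halfspaces under the uniform distribution [5] and under product distributions [6]. Resolving false positive rate β in this way takes time $d^{\mathrm{poly}(1/\beta)}$. Reliable learning [7, 8, 9] treats the two error types separately, but its tolerance for false positives is also additive.

Two lines of work are closest to ours. De, Diakonikolas and Servedio [10] learn an arbitrarily rare halfspace in polynomial time from uniform, noiseless satisfying assignments. Gao et al. [11] allow arbitrary data and compete with Euclidean balls in volume, within a factor $\exp(\tilde O(\sqrt d))$. They also show that leaving the comparison class helps. We know of no earlier subexponential-time algorithm that competes with all halfspaces at all false positive rates under arbitrary positives, even for uniform negatives on the Boolean cube.

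## 3 Preliminary

### 3.1 Task Formulation

Fix a user. An item is a code $x\in X=\Sigma_1\times\dots\times\Sigma_d$ over finite alphabets. A scorer is *additive* if $w(x)=\sum_j w_j(x_j)$. A *halfspace* is a set $\{w\ge0\}$ with $w$ additive. A *polynomial* is a polynomial in the indicators $\mathbb I[x_j=a]$.

We receive independent samples from an arbitrary distribution $P$ of positives. The distribution $\mu$ of negatives is given. We say that $\mu$ has *size* $m$ if it is a mixture of at most $m$ product distributions, in each of which every symbol has probability at least $d/m$. There are then at most $m$ indicators. The uniform distribution on $\{\pm1\}^d$ has size $2d$.

Logarithms are natural and $L=\log m$. The letters $c,C$ denote positive absolute constants. Time counts operations on real numbers.

### 3.2 ROC Curve and LLPAUC

A *test* is a function $g:X\to[0,1]$. Its expectations are written $P(g)$ and $\mu(g)$. A *threshold test* of a scorer $f$ has the form $\mathbb I[f>t]+\lambda\mathbb I[f=t]$ with $\lambda\in[0,1]$, so ties are broken at random. Define

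$$\mathrm{ROC}_f(b)=\max\{P(g): g\text{ is a threshold test of }f,\ \mu(g)\le b\},$$

$$\mathrm{LLPAUC}_f(\alpha,\beta)=\int_0^\beta\min\{\mathrm{ROC}_f(b),\alpha\}\,db .$$

The latter is the area introduced in [1]. With $n^+$ positives and $n^-$ negatives, we use the population form of recall, for lists of expected length at most $K$:

$$\mathrm{Recall@K}(f)=\max_b\min\{\mathrm{ROC}_f(b),\,(K-n^-b)/n^+\}.$$

## 4 When LLPAUC Meets Arbitrary Feedback

### 4.1 Theoretical Analysis

**Theorem 1.** *Let $\mu$ have size $m$, let $P$ be arbitrary, and let $\varepsilon\in(0,1)$. There is a randomized algorithm with time and sample complexity $2^{\mathrm{poly}((\log m)/\varepsilon)}$ that, with probability at least $0.99$, outputs a scorer $f$ such that*

$$\mathrm{ROC}_f(b)\ge \mathrm{ROC}_w(b)-\varepsilon\qquad\text{for every additive }w\text{ and every }b\in[0,1].$$

*The scorer can be evaluated within the same time bound. It is randomized if $\mu$ has more than one component.*

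**Theorem 2.** *For some $c>0$, it is NP-hard to approximate $\max_w\mathrm{LLPAUC}_w(1/2,\beta)/\beta$ within $c$, where $w$ ranges over additive scorers. This holds when $\mu$ is uniform on the Boolean cube and the input consists of $\beta$ and an explicit mixture $P$ of product distributions.*

The proofs are in Appendices E and F. The two theorems are compatible because $f$ is not additive. Theorem 1 has three immediate consequences:

- **Effectiveness.** For all $w,\alpha,\beta,K$, we have $\mathrm{LLPAUC}_f(\alpha,\beta)\ge\mathrm{LLPAUC}_w(\alpha,\beta)-\varepsilon\beta$ and $\mathrm{Recall@K}(f)\ge\mathrm{Recall@K}(w)-\varepsilon$. The competitor may differ from window to window.
- **Efficiency.** The cost does not involve $\beta$. On the Boolean cube it is quasi-polynomial in $d$, even for $\beta=2^{-\Omega(d)}$.
- **Robustness.** Suppose $P=(1-\eta)P_0+\eta P_1$, where $P_0$ is clean and $P_1$ is arbitrary. Then the same $f$ satisfies the theorem with respect to $P_0$, with error $(\eta+\varepsilon)/(1-\eta)$.

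### 4.2 Consequences for Learning Halfspaces

**Corollary 1.** *Let $\mu$ be a product distribution of size $m$. Both of the following can be done within the bounds of Theorem 1.*

*(a) Suppose items drawn from $\mu$ carry arbitrary labels with known positive rate $\pi$. From positive examples, one can learn a randomized classifier whose error exceeds that of the best halfspace by at most $\varepsilon\pi$.*

*(b) Suppose $P$ is within total variation distance $\eta\le0.4$ of $\mu(\cdot\mid H)$, where $\eta$ is known and $H$ is an unknown halfspace. One can construct a sampler within distance $2\eta+\varepsilon$ of $\mu(\cdot\mid H)$.*

Part (a) extends [5, 6] to arbitrarily rare classes. Part (b) is a noise-tolerant counterpart of [10].

## 5 Method

We first treat a single product distribution $\mu$. We may assume $\varepsilon\le1/100$. By increasing $m$, we may also assume that $m\ge\varepsilon^{-2}$ and that $m$ exceeds a large absolute constant. "With high probability" means with probability $1-O(m^{-10})$.

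A product distribution is *smooth* if every symbol has probability at least $m^{-3}$. *Smoothing* replaces each marginal $p_j$ by $(1-m^{-2})p_j+m^{-2}\mu_j$. The result is smooth, and no value of $\log p(x)$ falls by more than $2/m$.

### 5.1 Constructing the Scorer

**Step 1: replacing a halfspace by a likelihood ratio.** The Chernoff bound for a halfspace is always tight up to a polynomial factor.

**Lemma 1** (Proof in Appendix A). *Let $H=\{w\ge0\}$ have measure $\beta=\mu(H)>0$. There is $\lambda>0$ such that $Y=\lambda w$ and $Z=\mathbb E_\mu e^Y$ satisfy $\beta\le Z\le m^6\beta$.*

The product distribution $p=\mu e^Y/Z$ therefore has $p/\mu\ge m^{-6}/\beta$ throughout $H$.

**Step 2: competing with all product distributions point by point.** We do not try to recover $p$. It is enough to assign nearly as much likelihood as $p$ does to almost every positive.

**Lemma 2** (Proof in Appendix B). *In time $2^{O(L^3/\varepsilon)}$ one can compute smooth product distributions $q_1,\dots,q_k$, with $\log k=O(L^3/\varepsilon)$, such that with high probability every product distribution $p$ satisfies*

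$$P\big(p(x)>m^7\max_i q_i(x)\big)\le\varepsilon .$$

From now on, put

$$\Lambda=\log k+30L+1/\varepsilon,\qquad \bar q=\tfrac1k\textstyle\sum_iq_i .$$

**Step 3: approximating the halfspace with relative error.** The first two steps cover almost all positives in $H$ by a set whose measure is quasi-polynomially larger than $\beta$. The next lemma allows us to remove this excess.

**Lemma 3** (Proof in Appendix C). *Let $H$ be a halfspace with $0<b/2\le\mu(H)\le b$. There is a set $H^+\supseteq H$ with $\mu(H^+)\le(1+\varepsilon)\mu(H)$ and the following property. For every smooth product distribution $q$, let $S=\{|\log(bq/\mu)|\le\Lambda\}$. Then some polynomial $F$ of degree $O(\Lambda^{20})$ satisfies*

$$F\ge\mathbb I_H\ \text{ on }S,\qquad \mathbb E_q\big[\mathbb I_S\,(F-\mathbb I_{H^+})_+\big]\le e^{-\Lambda}.$$

The first inequality holds at every point of $S$, which is why $P$ may be arbitrary.

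**Step 4: fitting and merging tests.** A linear program over piecewise polynomials now gives one test for each false positive budget $b$.

**Lemma 4** (Proof in Appendix D). *Given $b\in(0,1]$ and a list as in Lemma 2, one can compute in time $2^{\mathrm{poly}(\Lambda)}$ a test $g_b$ that, with high probability, satisfies*

$$\mu(g_b)\le(1+5\varepsilon)b,\qquad P(g_b)\ge P(H)-3\varepsilon$$

*for every halfspace $H$ with $b/2\le\mu(H)\le b$. Moreover, $\mu\le km^{13}b\,\bar q$ on the support of $g_b$.*

### 5.2 Learning Algorithm and Time Complexity

For each component of $\mu$, the algorithm computes the list of Lemma 2 and runs Lemma 4 on a geometric grid of budgets. It keeps $O(1/\varepsilon)$ tests per component, and ranks their joint level sets by estimated likelihood ratio. Since $\Lambda=O(L^3/\varepsilon)$, the total cost is $2^{\mathrm{poly}(L/\varepsilon)}$. We have not optimized the exponent.

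**Remark.** Several ingredients have precedents. Step 2 combines log-optimal portfolios [12], box-constrained Newton steps [13], and semidefinite relaxation of the kind used for untrusted data [14]. Step 3 builds on sandwiching polynomials [15], the Fourier treatment of halfspaces in [16], and Halász's level-set argument [17]. Step 4 follows one-sided polynomial regression [8] and ROC convexification [18]. What is new is the point-by-point branching process of Lemma 2 and the relative approximation of Lemma 3.

## 6 Conclusion and Future Work

For mixtures of product catalogs, one scorer can compete with all additive scorers in every lower-left window, under arbitrary feedback and at a cost independent of the window. The result concerns computational complexity. The algorithm is not practical as stated, and we report no experiments.

Three limitations remain. 1) The time is quasi-polynomial, and we do not know whether polynomial time suffices for fixed $\varepsilon$. 2) The error in true positive rate is additive, so normalized accuracy in a window of height $\alpha$ costs an exponent polynomial in $1/\alpha$. 3) The item codes and the negative distribution are given, and users are treated separately.

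## References

[1] W. Shi, C. Wang, F. Feng, Y. Zhang, W. Wang, J. Wu, X. He. Lower-Left Partial AUC: An effective and efficient optimization metric for recommendation. WWW 2024.

[2] H. Narasimhan, S. Agarwal. Support vector algorithms for optimizing the partial area under the ROC curve. arXiv:1605.04337.

[3] W. Shi et al. On the theories behind hard negative sampling for recommendation. WWW 2023.

[4] S. Zhang et al. Talos: Optimizing Top-K accuracy in recommender systems. arXiv:2601.19276.

[5] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[6] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. Machine Learning, 2010.

[7] A. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. JCSS, 2012.

[8] V. Kanade, J. Thaler. Distribution-independent reliable learning. COLT 2014.

[9] I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. NeurIPS 2024.

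[10] A. De, I. Diakonikolas, R. Servedio. Learning from satisfying assignments. SODA 2015.

[11] C. Gao, L. Shan, V. Srinivas, A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

[12] R. Bell, T. Cover. Competitive optimality of logarithmic investment. Math. Oper. Res., 1980.

[13] M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS 2017.

[14] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.

[15] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. SIAM J. Comput., 2010.

[16] P. Gopalan, D. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. FOCS 2015.

[17] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. Period. Math. Hungar., 1977.

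[18] F. Provost, T. Fawcett. Robust classification for imprecise environments. Machine Learning, 2001.

[19] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.

[20] S. Muroga. *Threshold Logic and Its Applications*. 1971.

[21] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete, 1966.

[22] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. Theoret. Comput. Sci., 2000.

## Appendix A: Proof of Lemma 1

**Reminder.** We seek $\lambda>0$ with $\beta\le Z\le m^6\beta$.

The lower bound follows from $e^Y\ge\mathbb I_H$. If $\beta\ge1/2$, choose $\lambda$ so small that $|Y|\le1$. Otherwise, $p(H)$ is continuous in $\lambda$, starts below $1/2$, and tends to $1$. Choose $\lambda$ with $p(H)=1/2$.

Call a symbol $a$ *rare* at coordinate $j$ if $p_j(a)<m^{-3}\mu_j(a)$. Since $p_j/\mu_j\le m$ and $Y_j-\log(p_j/\mu_j)$ is constant, the following holds for every $\lambda$:

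$$p_j(\text{rare})\le m^{-3},\quad\text{and the values of }Y_j\text{ at non-rare symbols differ by at most }4L.\tag{1}$$

Draw $x,x'$ independently from $p$. With probability at least $1/4-2m^{-2}\ge1/8$, we have $x\notin H$, $x'\in H$, and no rare symbol occurs. Change $x$ into $x'$ one coordinate at a time. On this event, the first intermediate point in $H$ has $0\le Y\le4L$.

Each intermediate point has law $p$, so $p(0\le Y\le4L)\ge1/(8d)$. Hence

$$\beta=Z\,\mathbb E_p[e^{-Y}\mathbb I_H]\ge Zm^{-4}/(8d)\ge Zm^{-6}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

**Reminder.** The list must compete with every product distribution within a factor $m^7$, except on $P$-mass $\varepsilon$.

By smoothing, it suffices to obtain the factor $m^6$ for smooth $p$. Put $\delta=\varepsilon/8$ and $\theta=\delta/50$, and draw $N$ positives. We grow a tree in which each node holds a set $I$ of samples and a smooth product distribution $q$. The root holds all samples and $\mu$.

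**Expanding a node.** Call an additive function $g$ *centered* if $\mathbb E_{q_j}g_j=0$ for all $j$, and write $V(g)=\sum_j\mathbb E_{q_j}g_j^2$. For each power of two $\tau\in[1,2d]$, consider mean-zero Gaussian distributions on centered functions that satisfy

$$\mathbb E\,g_j(a)^2\le1\ \text{ for all }j,a,\qquad \mathbb E\,V(g)\le\tau .$$

Their covariance matrices $W$ form the feasible set of a semidefinite program, and $W[x]:=\mathbb E\,g(x)^2$ is linear in $W$. Compute a feasible $W_\tau$ that maximizes, to within $\delta$, the concave function

$$\frac1{|I|}\sum_{x\in I}\log(\theta+W[x]).\tag{2}$$

Say that a draw $g\sim\mathcal N(0,W_\tau)$ *serves* $x$ if

$$g(x)\ge\tfrac12\sqrt{W_\tau[x]},\qquad \max_{j,a}|g_j(a)|\le3\sqrt L,\qquad V(g)\le10\tau .$$

This has probability at least $0.3-2m^{-7/2}-0.1\ge0.19$. So, with probability at least $1/2$, a batch of $O(\log(1/\delta))$ draws serves all but $\delta|I|$ samples. Redraw the batch until it does.

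Let $s=\sqrt\theta/(400\sqrt L)$. The children carry $q$ itself and, for every $\tau$ and every $g$ in its batch, the smoothed version of $q_g\propto qe^{sg}$. Each sample passes to a child that gives it the largest likelihood. There are $O(L^2)$ children.

**Progress at a node.** Fix a smooth $p$, and let $a(x)=\log(p(x)/q(x))$ be its *advantage* at $x$. Center each $\log(p_j/q_j)$ under $q_j$ and divide by $6L$. This gives a centered function $u$ with $|u_j|\le1$. Jensen's inequality and $e^t\ge1+t+t^2/3$ for $t\ge-1$ give

$$a(x)=6Lu(x)-\sum_j\log\mathbb E_{q_j}e^{6Lu_j}\le6L\big(u(x)-V(u)/4\big).$$

Let $\tau$ be the least power of two that is at least $\max\{V(u),1\}$. Whenever $a(x)\ge6L$, we obtain

$$u(x)\ge a(x)/(6L)\ge1,\qquad \tau\le8u(x).\tag{3}$$

The matrix $(1-\delta)W_\tau+\delta uu^\top$ is feasible. Moving to it lowers each logarithm in (2) by at most $2\delta$. If $u(x)\ge1$ and $W_\tau[x]<\theta u(x)^2$, the move raises that logarithm by at least $\log(\delta/(2\theta))\ge3$. The average can rise by at most $\delta$, so there are at most $\delta|I|$ such samples.

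Thus, with at most $2\delta|I|$ exceptions, a sample with $a(x)\ge6L$ satisfies $W_\tau[x]\ge\theta u(x)^2$ and is served by some $g$. Using (3) and $e^t\le1+t+t^2$ for $|t|\le1$,

$$\log\frac{q_g(x)}{q(x)}\ge sg(x)-s^2V(g)\ge\Big(\frac{s\sqrt\theta}2-80s^2\Big)u(x)\ge\frac{s\sqrt\theta}4\,u(x).$$

Smoothing costs $2/m$, which is less than half of this because $\varepsilon\ge m^{-1/2}$. So the advantage at $x$ shrinks by a factor $1-\gamma$, where $\gamma=c\varepsilon L^{-3/2}$. No sample's advantage ever increases, because $q$ is one of the children.

**The whole tree.** Grow the tree to depth $T=\lceil2L/\gamma\rceil$ and output the distributions at the leaves. Their number is at most $k=(CL^2)^T$, so $\log k=O(L^3/\varepsilon)$. Pad the list to length $k$.

The initial advantage is at most $mL$. A sample whose final advantage is at least $6L$ must therefore have been exceptional at more than $T/2$ levels. Each level has at most $2\delta N$ exceptions, so there are at most $4\delta N=\varepsilon N/2$ such samples. The construction does not depend on $p$, so this holds for all smooth $p$ at once.

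Finally, $\{p>m^6\max_iq_i\}$ is an intersection of $k$ halfspaces. These sets have VC dimension $O(km\log k)$. Uniform convergence [19] with $N=\mathrm{poly}(k,m)$ transfers the bound to $P$, with additional error $\varepsilon/2$. ∎

## Appendix C: Proof of Lemma 3

**Reminder.** We need one slightly enlarged set $H^+$ and, for each $q$, a polynomial that lies above $\mathbb I_H$ on $S$ and barely exceeds $\mathbb I_{H^+}$ there on average.

A threshold function of $m$ Boolean variables has integer weights of size $2^{O(m\log m)}$ [20]. So we may write $H=\{w\ge0\}$ with $w$ integer-valued and $|w|\le2^{m^2}$. Take $\beta,\lambda,Y,Z,p$ from Lemma 1.

Let $\|t\|$ be the distance from $t$ to $2\pi\mathbb Z$. For $J\subseteq[d]$, with $Y_j,Y_j'$ independent copies under $p_j$, define

$$\phi_J(\xi)=\Big(\sum_{j\in J}\mathbb E\|\xi(Y_j-Y_j')\|^2\Big)^{1/2},\qquad \psi_J(\xi)=\min_{\xi'}\big(\phi_J(\xi')+|\xi-\xi'|\big).$$

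We omit $J$ when $J=[d]$. Both functions are even, continuous and subadditive, and $\psi_J(\xi)\le|\xi|$. Also, $\phi_J$ is $m$-Lipschitz, because

$$\mathbb E(Y_j-Y_j')^2\le2\,\mathbb E_{p_j}\log^2(p_j/\mu_j)\le2(L^2+1).$$

Put $\Gamma=\Lambda^7$. The proof rests on a dichotomy. Frequencies with $\psi\le\Gamma$ have low-degree approximations. Once $\psi$ reaches $\Gamma$, the boundary of $H$ is negligible at the corresponding scale.

### C.1 The Boundary Is Relatively Small

**Lemma 5.** *Suppose $\Omega>0$, $\psi(\Omega)\ge\Gamma$ and $0<\sigma\le32\Lambda/\Omega$. Then $A=\{-\sigma\le Y<0\}$ satisfies $\mu(A)\le\varepsilon\beta$.*

*Proof.* We have $\Omega\ge\Gamma$, so $\sigma\le1$ and $\mu(A)\le eZp(A)$. If $p(A)\le m^{-8}$, Lemma 1 finishes the proof. Assume $p(A)>m^{-8}$.

**Choosing a block.** Assign the coordinates independently and uniformly to $n_0=\lceil400L\rceil$ blocks. If $|\xi-\Omega|\le\Gamma/2$, then $\phi(\xi)\ge\Gamma/2$. For such $\xi$ and each block $J$, the quantity $\phi_J(\xi)^2$ is a sum of independent terms in $[0,\pi^2]$ with mean at least $\Gamma^2/(4n_0)$. It falls below half its mean with probability at most $e^{-c\Gamma^2/n_0}$.

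Take a union bound over the blocks and a $1/m$-net of these $\xi$. By the Lipschitz bound, some partition has $\phi_J(\xi)\ge\Gamma/\Lambda$ for all blocks and all such $\xi$. Hence $\psi_J(\Omega)\ge\Gamma/\Lambda$ for every block.

Relative entropy to a product measure is superadditive over blocks, and $\mathrm{KL}(p(\cdot\mid A)\,\|\,p)\le8L$. So some block $J$ contributes at most $1/50$. By Pinsker's inequality,

$$\text{conditioning on }A\text{ changes the law of }x_J\text{ by at most }0.1\text{ in total variation.}\tag{4}$$

Fix this block, and set

$$Y_J=\sum_{j\in J}Y_j,\qquad V=\sum_{j\in J}\mathbb E\big[(Y_j-Y_j')^2\,\mathbb I[|Y_j-Y_j'|\le4L]\big],\qquad v=1+\sqrt V\le m .$$

By (1) and Chebyshev's inequality, $|Y_J-Y_J'|\le10\sqrt V$ with probability at least $0.98$. So at most $20v$ cells of the form $[i,i+1)$ carry probability at least $0.98$ for $Y_J$. Call a cell *heavy* if its probability is at least $1/(1000v)$. The heavy cells carry probability at least $0.96$.

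**Spreading within a heavy cell.** Let $E=\{|\xi|\le\Omega:\phi_J(\xi)\le\Lambda\}$. For each integer $0\le a\le\Gamma/(3\Lambda^2)$, continuity gives $\xi_a\in[0,\Omega]$ with $\psi_J(\xi_a)=3a\Lambda$. Let $s$ range over the multiples of $3\Lambda/\sqrt V$ in $[0,1/(2L)]$, with only $s=0$ if $V=0$.

For two distinct pairs $(a,s)$ and $(a',s')$, we have $\phi_J(\xi_a+s-\xi_{a'}-s')>2\Lambda$:

- If $a\ne a'$, this value is at least $\psi_J(\xi_a-\xi_{a'})-|s-s'|\ge3\Lambda-1$.
- If $a=a'$, use $\phi_J(t)\ge|t|\sqrt V$ for $|t|\le1/(2L)$.

The translates $E+\xi_a+s$ are therefore disjoint. There are at least $c\Gamma v/\Lambda^4$ of them, and all lie in an interval of length $4\Omega$. Thus $|E|\le C\Omega\Lambda^4/(\Gamma v)$.

Esseen's inequality [21] bounds the probability that $Y_J$ lies in any given interval of length $1/\Omega$ by

$$\frac C\Omega\int_{-\Omega}^\Omega|\mathbb Ee^{i\xi Y_J}|\,d\xi .$$

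Since $\cos t\le1-2\|t\|^2/\pi^2$, the integrand is at most $e^{-\phi_J(\xi)^2/\pi^2}$. The probability is therefore at most

$$C\big(\Lambda^4/(\Gamma v)+e^{-\Lambda^2/\pi^2}\big)=O\big(\Lambda^4/(\Gamma v)\big).$$

An interval of length $2\sigma$ is covered by $65\Lambda$ intervals of length $1/\Omega$. Conditioned on a heavy cell, its probability is thus $O(\Lambda^5/\Gamma)=O(\Lambda^{-2})$. This is at most $\eta:=\varepsilon/30$.

**Moving mass across the boundary.** Draw $x\sim p$. Form $x'$ by resampling the coordinates in $J$ from $p$, conditioned on $Y_J$ staying in the same cell. The pair $(x,x')$ is exchangeable.

By symmetry, the event that the cell is heavy and $Y_J(x')>Y_J(x)+\sigma$ has probability at least $0.48(1-\eta)$. By (4), its probability given $x\in A$ is at least $1/3$. When it occurs with $x\in A$, the point $x'$ lies in $A'=\{0\le Y\le1\}\subseteq H$.

Conversely, given any $x'$ whose cell is heavy, $x$ lies in $A$ with probability at most $\eta$. Hence

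$$p(A)/3\le\Pr[x\in A,\ x'\in A',\ \text{the cell is heavy}]\le\eta\,p(A').$$

Since $\mu(A')\ge Zp(A')/e$, we conclude that $\mu(A)\le3e^2\eta\beta\le\varepsilon\beta$. ∎

### C.2 A Band-Limited Step Function

Set

$$r=\lceil3\Lambda\rceil,\qquad \Omega=\min\big\{16r/\lambda,\ \inf\{\xi\ge0:\psi(\xi)\ge\Gamma\}\big\},\qquad \sigma=8r/\Omega,$$

and let $H^+=\{Y\ge-\sigma\}$. If $\Omega=16r/\lambda$, then $\sigma=\lambda/2$, so $H^+=H$ by integrality. Otherwise Lemma 5 applies. In both cases $\mu(H^+)\le(1+\varepsilon)\beta$, and $\psi\le\Gamma$ on $[-\Omega,\Omega]$.

Let $R=\lambda2^{m^2}+\sigma$. Take the $2R$-periodic square wave that equals $1$ on $[-\sigma/2,R-\sigma/2)$ and $0$ on the other half-period. Convolve it with the probability density proportional to $(\sin(at)/(at))^{2r}$, where $a=\Omega/(2r)$.

This density has Fourier support in $[-\Omega,\Omega]$. Its mass outside $|t|\le2/a=\sigma/2$ is at most $e^{-r}$. Indeed, in the variable $at$, the tails integrate to at most $4^{1-r}/(2r-1)$ and the whole integral is at least $r^{-1/2}$.

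The convolution is a finite sum $\Psi(t)=\sum_{|\xi|\le\Omega}a_\xi e^{i\xi t}$ with

$$\mathbb I_H-e^{-3\Lambda}\le\Psi(Y)\le\mathbb I_{H^+}+e^{-3\Lambda},\qquad \sum_\xi|a_\xi|\le C\log(2+\Omega R)\le e^\Lambda.\tag{5}$$

The last bound uses the $1/|n|$ decay of the square wave's coefficients and $\Omega R\le16r2^{m^2}+8r$.

### C.3 The Polynomial

Fix a smooth $q$. Put

$$y=\log(bq/\mu),\qquad \Delta_j=\log(p_j/q_j),\qquad h_j^2=\mathbb E_{q_j}(e^{\Delta_j/2}-1)^2,$$

and let $\Delta=\sum_j\Delta_j$ and $h^2=\sum_jh_j^2$. Then

$$Y=\Delta+y+\log(Z/b),\qquad \log(Z/b)\le6L.\tag{6}$$

We use the inequality $\min\{1,|t|\}\le3|e^{t/2}-1|$ in both of the following cases.

**Case 1: $h\ge\Lambda^3$.** Let $U_j=\max\{\Delta_j,-3L\}$ and $U=\sum_jU_j$. Then $|U_j|\le3L$ and $\mathrm{Var}_qU\le81L^2h^2$. We also have

$$U_j\le2(e^{\Delta_j/2}-1)+2m^{-3/2},\qquad \mathbb E_{q_j}e^{\Delta_j/2}=1-h_j^2/2,$$

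so $\mathbb E_qU\le1-h^2$.

On $S\cap H$, equation (6) gives $U\ge\Delta\ge-2\Lambda$. Thus, with $D=2\lceil\Lambda\rceil$, the nonnegative polynomial

$$F=\big(2(U-\mathbb E_qU)/h^2\big)^D$$

is at least $1$ there.

For $t=1/(9Lh)$, independence gives $\mathbb E_q\cosh(t(U-\mathbb E_qU))\le e$. Since $z^D/D!\le\cosh z$, we obtain $\mathbb E_qF\le e(18LD/h)^D\le e^{-\Lambda}$.

**Case 2: $h<\Lambda^3$.** Write each frequency in (5) as $\xi=\xi'+s$, with $\phi(\xi')\le\Gamma$ and $|s|\le\Gamma$. By averaging, there are symbols $a_j$ such that

$$\sum_j\mathbb E_{p_j}\|\xi'(Y_j-Y_j(a_j))\|^2\le\Gamma^2 .$$

Let $\vartheta_j(x_j)\in(-\pi,\pi]$ represent $\xi'(Y_j-Y_j(a_j))+s\Delta_j$ modulo $2\pi$. We have $q_j\le2p_j+2(\sqrt{p_j}-\sqrt{q_j})^2$ and $\|s\Delta_j\|\le3\Gamma|e^{\Delta_j/2}-1|$. Therefore

$$\sum_j\mathbb E_{q_j}\vartheta_j^2\le C\Gamma^2(1+h^2)=O(\Lambda^{20}).$$

Define the additive function $G_\xi=\sum_j(\vartheta_j-\mathbb E_{q_j}\vartheta_j)+sy$. By (6), $e^{i\xi Y}=e^{ic_\xi}e^{iG_\xi}$ for a real constant $c_\xi$.

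The centered terms are independent under $q$ and bounded by $2\pi$, and $|sy|\le\Gamma\Lambda$ on $S$. Hence $\mathbb E_q[\mathbb I_S\cosh(2G_\xi)]\le e^{C\Lambda^{20}}$. For a sufficiently large even $D=O(\Lambda^{20})$, this gives

$$\mathbb E_q[\mathbb I_S\,G_\xi^D/D!]\le2^{-D}e^{C\Lambda^{20}}\le e^{-3\Lambda}.\tag{7}$$

Now set

$$F=e^{-3\Lambda}+\sum_\xi\Big[\mathrm{Re}\Big(a_\xi e^{ic_\xi}\sum_{l<D}\frac{(iG_\xi)^l}{l!}\Big)+|a_\xi|\frac{G_\xi^D}{D!}\Big].$$

The Taylor remainder of $e^{iG}$ is at most $G^D/D!$ in modulus. Together with (5), this gives, at every point,

$$\mathbb I_H\le F\le\mathbb I_{H^+}+2e^{-3\Lambda}+2\sum_\xi|a_\xi|G_\xi^D/D! .$$

By (5) and (7), the expected excess on $S$ is at most $2e^{-3\Lambda}+2e^{-2\Lambda}\le e^{-\Lambda}$. ∎

## Appendix D: Proof of Lemma 4

**Reminder.** We need a test with budget about $b$ that competes with all halfspaces of measure in $[b/2,b]$.

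Let $y_i=\log(bq_i/\mu)$, and define

$$T=\{\max_iy_i\ge-13L\},\qquad B=\{\max_iy_i>\Lambda\}.$$

Partition $T\setminus B$ into sets $C_i$ according to the first maximizing index. Then $\mu(B)\le kbe^{-\Lambda}\le\varepsilon b$. We also have $\mu\le m^{13}bq_i$ on $C_i$, and $\mu\le km^{13}b\bar q$ on $T$.

Let $D$ be the degree bound of Lemma 3. Given polynomials $F_1,\dots,F_k$ of degree at most $D$, let $F$ equal $F_i$ on $C_i$, $1$ on $B$, and $0$ outside $T$. Using fresh samples from $P$ and $\bar q$, solve

$$\max\ \widehat{\mathbb E}_P\min\{F,1\}\quad\text{subject to}\quad\widehat{\mathbb E}_{\bar q}\Big[\frac\mu{\bar q}\max\{F,0\}\Big]\le(1+4\varepsilon)b .$$

This is a linear program. Let $g_b$ be its solution clipped to $[0,1]$, or $0$ if the program is infeasible.

The clipped functions have pseudo-dimension $O(k(m+1)^D)$, and the weight $\mu/(b\bar q)$ is at most $km^{13}$ on their support. By uniform convergence [19], $2^{\mathrm{poly}(\Lambda)}$ samples estimate all their $P$-means within $\varepsilon$ and all their $\mu$-means within $\varepsilon b$. Since $g_b\le\max\{F,0\}$, we get $\mu(g_b)\le(1+5\varepsilon)b$.

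If no halfspace has measure in $[b/2,b]$, we are done. Otherwise, fix one that maximizes $P(H)$. Lemmas 1 and 2 give $P(H\cap T)\ge P(H)-\varepsilon$.

Apply Lemma 3 to each $q_i$, noting that $C_i$ lies in the corresponding set $S$. The resulting piecewise polynomial $F^*$ satisfies

$$\mathbb I_{H\cap T}\le F^*\le\mathbb I_{T\cap(H^+\cup B)}+e^*,$$

where $e^*\ge0$ and $\mu(e^*)\le km^{13}be^{-\Lambda}\le m^{-17}b$.

The indicator on the right has $\mu$-mean at most $(1+2\varepsilon)b$. Hoeffding's inequality for this term and Markov's inequality for $e^*$ show that $F^*$ is feasible with high probability. With high probability, its objective value is also at least $P(H)-2\varepsilon$. Since $g_b\ge\min\{F,1\}$ for the optimal $F$, we get $P(g_b)\ge P(H)-3\varepsilon$. ∎

## Appendix E: Proof of Theorem 1 and Corollary 1

**One component.** Run Lemma 4 for $b=(1+\varepsilon)^{-i}$, $i=0,1,\dots$, until $b\le m^{-d}$. There are at most $m^2$ budgets. Estimate each $P(g_b)$ within $\varepsilon$.

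For each integer $0\le l\le1/\varepsilon$, keep the test of least budget whose estimate is at least $l\varepsilon$, if there is one. Round its values down to multiples of $\varepsilon$. Also keep the constant tests $0$ and $1$, with budgets $0$ and $1$. For every halfspace $H$, some kept test $g$ has budget at most $(1+\varepsilon)\mu(H)$ and satisfies $P(g)\ge P(H)-7\varepsilon$.

Call the joint level sets of the kept tests *atoms*. There are at most $Q=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ of them. For an atom $a$, let $b(a)$ be the least budget of a kept test that is nonzero on $a$.

Estimate $\mu(a)$ within $\varepsilon b(a)/Q$. If $b(a)=1$, sample from $\mu$. Otherwise use importance sampling from $\bar q$, which is efficient by the last assertion of Lemma 4. Let $\bar\mu(a)$ be the estimate plus $\varepsilon b(a)/Q$. Then $\bar\mu\ge\mu$ on atoms, and a kept test of budget $b$ has $\bar\mu(g)\le(1+7\varepsilon)b$.

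**Several components.** Attach a random component label to each item $x$, drawn from its posterior under $\mu$. Given the label, negatives follow that component and positives follow some arbitrary distribution.

Run the construction above for each label that receives enough positives. With high probability, this includes every label of $P$-mass at least $\varepsilon/m$. For any other label, use only the constant tests. Multiply each component's $\bar\mu$ by its mixture weight.

Combining the components, every halfspace $H$ has a test $g$, constant on the labeled atoms, with

$$\bar\mu(g)\le(1+9\varepsilon)\mu(H),\qquad P(g)\ge P(H)-8\varepsilon.\tag{8}$$

A threshold test of an additive scorer is a convex combination of two halfspace indicators. So (8) also holds with any such test in place of $H$.

**The scorer.** Estimate the $P$-masses of all atoms by $\hat P$, with total absolute error at most $\varepsilon$. Define $f=\hat P(a)/\bar\mu(a)$ on each atom $a$.

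Fix $w$ and $b$, and apply (8) to a test attaining $\mathrm{ROC}_w(b)$. The test $g/(1+9\varepsilon)$ has $\bar\mu$-mean at most $b$ and $P$-mean at least $\mathrm{ROC}_w(b)-17\varepsilon$.

By the Neyman–Pearson lemma, a threshold test of $f$ maximizes the $\hat P$-mean among all tests on atoms with $\bar\mu$-mean at most $b$. Its $\mu$-mean is at most $b$, and its $P$-mean is at least $\mathrm{ROC}_w(b)-19\varepsilon$. A union bound over the randomized steps and a rescaling of $\varepsilon$ prove Theorem 1. ∎

**Proof of Corollary 1.** We use the tests $g_b$ and their estimates, and rescale $\varepsilon$ at the end.

(a) The error of a test $g$ is $\pi+\mu(g)-2\pi P(g)$. The best halfspace has error at most $\pi$, so its measure is at most $2\pi$. Among the tests $g_b$ and the zero test, choose the one minimizing $(1+5\varepsilon)b-2\pi\hat P(g_b)$. By Lemma 4, its excess error is $O(\varepsilon\pi)$.

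(b) Let $g$ be the test of least budget whose estimate is at least $1-\eta-4\varepsilon$. Since $P(H)\ge1-\eta$, its budget is at most $(1+\varepsilon)\mu(H)$. Hence

$$\mu(g)\le(1+O(\varepsilon))\mu(H),\qquad \mu(g\,\mathbb I_H)\ge(1-2\eta-5\varepsilon)\mu(H).$$

The distributions $g\mu/\mu(g)$ and $\mu(\cdot\mid H)$ therefore overlap in mass at least $1-2\eta-O(\varepsilon)$. The former can be sampled by rejection from $\bar q$, with acceptance probability at least $c/(km^{13})$. ∎

## Appendix F: Proof of Theorem 2

Let $\mathrm{OPT}$ be the largest fraction of edges in a cut of a cubic graph on $v$ vertices. It is NP-hard to approximate $\mathrm{OPT}$ within some additive constant [22]. Fix a small constant $\kappa>0$, and let $v$ be large.

Use $v$ blocks of $s=v^4$ Boolean coordinates. For $z\in[-1,1]^v$, let $\nu_z$ be the product distribution with mean $z_i$ throughout block $i$. Let $P$ be the mixture of the $\nu_z$ in which:

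- with probability $1/2$, $z=\pm e_i$ for a uniform vertex and sign;
- with probability $1/2$, $z=\pm(e_i-e_j)/2$ for a uniform edge and sign.

Put $\beta_0=\exp(-(1-\kappa)^2s/(2v))$, and let $\beta$ be a power of two in $[\beta_0/\kappa,4\beta_0/\kappa]$.

**Lower bound.** For an optimal cut $\chi\in\{\pm1\}^v$, consider the halfspace $\sum_{i,l}\chi_ix_{il}\ge(1-\kappa)s$. By Hoeffding's inequality, it has $\mu$-mass at most $\beta_0$ and $P$-mass $(1+\mathrm{OPT})/4-o(1)$. The optimal value is therefore at least $(1+\mathrm{OPT})/4-O(\kappa)$.

**Upper bound.** For any additive $w$, there is a halfspace $H$ with $\mu(H)\le\beta/\kappa$ and $\mathrm{ROC}_w(\beta)\le P(H)+\kappa$. To obtain it, include the tied items exactly when their acceptance probability is at least $\kappa$. We may assume $H$ is nonempty.

Lemma 1 and smoothing give numbers $\theta_{il}$ with $|\theta_{il}|=O(\log v)$ such that

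$$\sum_{i,l}(\theta_{il}x_{il}-\log\cosh\theta_{il})\ge\log(1/\beta)-O(\log v)\quad\text{on }H .$$

Under each $\nu_z$, the left side has standard deviation $O(\sqrt{vs}\log v)=o(s/v)$. Let $\bar\theta_i$ be the average of $\theta_{il}$ over block $i$. By Chebyshev's and Jensen's inequalities, $\nu_z(H)\ge\kappa$ implies

$$\bar\theta\cdot z\ge t:=\sum_i\log\cosh\bar\theta_i+\frac{1-3\kappa}{2v}.\tag{9}$$

Let $n_1$ and $n_2$ be the fractions of vertices with $|\bar\theta_i|\ge t$ and $|\bar\theta_i|\ge2t$, respectively. We claim that $n_1+3n_2\le1+O(\kappa)$.

This is clear if $n_1<1/4$. Otherwise $t\ge(v/4)\log\cosh t$, which forces $t=O(1/v)$. Then

$$t\ge(1-\kappa)(n_1+3n_2)\frac{vt^2}2+\frac{1-3\kappa}{2v}\ge t\sqrt{(1-\kappa)(1-3\kappa)(n_1+3n_2)},$$

which proves the claim.

An edge that satisfies (9) is either cut by the signs of $\bar\theta$ or has an endpoint counted in $n_2$. By regularity, such edges form a fraction at most $\mathrm{OPT}+2n_2$. Therefore

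$$P(H)\le\frac{n_1+\mathrm{OPT}+2n_2}4+\kappa\le\frac{1+\mathrm{OPT}}4+O(\kappa).$$

Since $\mathrm{LLPAUC}_w(1/2,\beta)/\beta\le\mathrm{ROC}_w(\beta)$, the optimal value equals $(1+\mathrm{OPT})/4\pm O(\kappa)$. Taking $\kappa$ small enough proves the theorem. ∎
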